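# AI Delegation Can Accelerate Learning When Tasks Share Skills: A Sharp Bound on the Speed-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Huang and Vishnoi, a learner who delegates a task to AI gets no practice on it and forgets. For one task and one skill, they prove that this learner never has more skill than a learner without AI, and eventually performs worse. We study how far these conclusions extend when the same update rules act on tasks that share skills.

Both conclusions can fail. For any AI skill and initial delegation level in $(0,1)$, and any delegation and decay rates, we construct two tasks on three skills for which myopic delegation gives a permanent lead. One of the skills starts very weak. The assisted learner reaches unaided error $\varepsilon$ in time $O(1/\varepsilon)$, while the no-AI learner needs time $\Omega(1/\varepsilon^2)$.

This speed-up is optimal up to constant factors in time and accuracy, by an integral inequality valid for all sets of tasks and all delegation schedules. If the decay rate may be arbitrarily large, the inequality characterizes the limiting error curves that the no-AI learner can have after the assisted learner reaches mastery. We also characterize the sets of tasks on which delegation never raises a skill, and show that it never lowers total loss over an infinite horizon.

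## 1 Introduction

AI assistance can improve a student's work while harming later unaided performance [3]. Huang and Vishnoi [6] explain this with a dynamical system. Skill grows through the learner's own errors, decays under delegation, and in turn determines how much is delegated. They compare an assisted learner with a no-AI learner of the same initial skill. The assisted learner never has the higher skill [6, Lemma 3.5], and has the higher loss after a finite crossing time [6, Theorem 3.4].

These results concern one task and one skill, and [6] lists several tasks with transfer as future work. It is natural to expect the comparison to extend. Delegation removes practice and adds decay, so at any given state it can only slow the growth of each skill. However, rapid progress in one skill removes the errors from which another would have been learned. This leads to our question: *If delegation teaches nothing, can it still produce a better learner, and by how much?*

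**Related work.** The closest work is [6] and its revision [7]. The revision keeps the long-run loss theorem. It also reports that two basins persist when a single task depends on a weighted average of two skills. We use weighted averages in the same way, with several tasks. Other recent models of deskilling describe a person's ability by one number [2, 5, 10, 11].

The mechanism we use is known. It is called *blocking* in associative learning [8, 13] and *gradient starvation* in neural networks [12]. Forgetting has been observed to help network training [16], and the benefits of ordering training examples have been analyzed in other models [1, 14, 15]. Two of our tools are also borrowed. Berthier [4] studies a related flow through logarithmic coordinates, time integrals and a small-initialization limit. The potential in Theorem 3.5 is the relative entropy used in analyses of multiplicative updates [9]. To our knowledge, the reversal under adaptive delegation, the acceleration bound and the two characterizations below are new.

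**Our contributions.** All results concern the multi-task form of the dynamics of [6], defined in Section 2.

- *Permanent gains.* For each choice of parameters, there are two tasks and an initial skill vector for which delegation is ahead forever after some time. It reaches error $\varepsilon$ faster by a factor $\Omega(1/\varepsilon)$ (Theorem 3.1).
- *A matching bound.* If any delegation schedule reaches unaided error $\varepsilon$ at time $T$, the no-AI learner reaches error $2\varepsilon$ by time $T/\varepsilon$. This follows from a dimension-free integral inequality (Theorem 3.2).
- *Exactness.* When the decay rate is unrestricted, that inequality is the only constraint on the no-AI learner's limiting, nonincreasing error curve after the assisted learner reaches mastery (Theorem 3.3).
- *What survives.* The skill comparison of [6] holds from all initial states exactly when any two tasks have equal skill weights or share no skill (Theorem 3.4). Cumulative loss over an infinite horizon never favors delegation (Theorem 3.5).

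## 2 Model

**Skill representation.** The learner has skills $\theta\in[0,1]^n$, with gaps $u:=\mathbf 1-\theta$. A *curriculum* is a finite set of tasks. Task $j$ has a frequency $\mu_j>0$ and a loading vector $w_j\in\mathbb R^n_{\ge0}$. The frequencies sum to one, as do the entries of each $w_j$. Every skill has a positive loading in some task.

The learner's level on task $j$ is $\langle w_j,\theta\rangle$, and the residual is $r_j:=\langle w_j,u\rangle$. The AI has skill $\theta_a\in(0,1)$ on every task. We write $a:=1-\theta_a$.

**Performance loss.** Task $j$ is delegated with probability $p_j$. The expected loss and the *unaided error* are
$$\ell:=\sum_j\mu_j\big[(1-p_j)r_j^2+p_ja^2\big],\qquad E:=\Big(\sum_j\mu_jr_j^2\Big)^{1/2}.$$
Thus $E$ is the root-mean-square error on a test taken without AI.

**Dynamics.** We apply the multiplicative updates of [6] to each coordinate. Skill descends $\frac12\big(\ell+\Delta\sum_j\mu_jp_j\langle w_j,\theta\rangle^2\big)$, where $\Delta\ge0$ is the decay rate. Delegation descends $\ell$ at rate $\kappa>0$. This gives
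$$\dot\theta_i=\theta_i(1-\theta_i)\sum_j\mu_jw_{ji}f_j,\qquad \dot p_j=\kappa\mu_j\,p_j(1-p_j)(r_j^2-a^2),\tag{1}$$
where $f_j:=(1-p_j)r_j-\Delta p_j(1-r_j)$ is the signal from task $j$. With one task and one skill, (1) is ODE (3) of [6].

An *adaptive learner* is a solution of (1) whose initial coordinates all lie in $(0,1)$. A *schedule* is any measurable choice of $p_j(t)\in[0,1]$, used in place of the second equation, again with $\theta(0)\in(0,1)^n$.

In the coordinates $x_i:=\log\frac{\theta_i}{1-\theta_i}$ and $y_j:=\log\frac{p_j}{1-p_j}$, the system is
$$\dot x=\sum_j\mu_jf_jw_j,\qquad \dot y_j=\kappa\mu_j(r_j^2-a^2).\tag{2}$$
The right-hand sides are bounded and Lipschitz in the state, so solutions are unique and global. We will often use
$$\max\{-\Delta p_j,\ r_j-(1+\Delta)p_j\}\le f_j\le(1-p_j)r_j\le1.\tag{3}$$

**Comparison with the no-AI case.** A bar denotes the *baseline*, which has the same initial skill and $p\equiv0$. As in [6], the performance gap is $G(t):=\ell(t)-\bar E(t)^2$. Negative values favor delegation.

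Let $A:=\sum_j\mu_jw_jw_j^{\top}$ and $\langle v,v'\rangle_A:=v^\top Av'$. The matrix $A$ is positive semidefinite with nonnegative entries. Hence the seminorm $\|\cdot\|_A$ is monotone on nonnegative vectors. Also $\|\mathbf 1\|_A=1$ and $E=\|u\|_A$. The baseline solves $\dot{\bar x}=A\bar u$. Since $A_{ii}>0$, each $\bar u_i$ decreases to zero.

## 3 Theoretical results

We first show that delegation can accelerate learning, and then determine the largest possible effect.

**Theorem 3.1 (Short-term gains, permanent gains).** *Fix $\theta_a,p_0\in(0,1)$, $\kappa>0$ and $\Delta\ge0$. There are constants $c,C>0$ with the following property. For every sufficiently small $\varepsilon>0$, there are a curriculum with two tasks and three skills, and an initial skill in $(0,1)^3$, such that the adaptive learner with $p_1(0)=p_2(0)=p_0$ satisfies:*

1. *$G(t)<0$ for $C\le t\le c/\varepsilon$;*
2. *$G(t)<0$ and $E(t)<\bar E(t)$ for all $t\ge C/\varepsilon$;*
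3. *$E(t)\le\varepsilon$ for all $t\ge C/\varepsilon$, whereas $\bar E(t)\ge3\varepsilon$ for all $t\le c/\varepsilon^2$.*

In particular, the crossing time of [6, Theorem 3.4] is infinite here.

The first task is a drill in a basic skill, which starts at $e^{-\Theta(1/\varepsilon)}$. The second combines the basic skill with a background skill and a small amount of a fine skill. The baseline learns the basic skill early, with help from the drill. It then makes few errors on the second task, so it learns the fine skill slowly.

The assisted learner delegates the drill, because the AI is better at it. Its errors on the second task last longer, and they teach the fine skill. Once the basic skill is high enough, the learner takes the drill back without any intervention.

**Limits on acceleration.** Write $[s]_+:=\max\{s,0\}$.

**Theorem 3.2 (Acceleration bound).** *For every curriculum, decay rate, schedule and $T>0$,*
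$$\int_0^\infty 2t\,\big[\bar E(t)-E(T)\big]_+^2\,dt\le T^2.\tag{4}$$
*In particular, $\bar E(t)\le E(T)+T/t$ for all $t>0$.*

If $E(C/\varepsilon)\le\varepsilon$, it follows that $\bar E(C/\varepsilon^2)\le2\varepsilon$. The separation in Theorem 3.1 therefore has the optimal order for each fixed choice of parameters. More tasks, more skills and farsighted delegation cannot improve that order.

The full inequality is sharp as well. Fix $\theta_a$ and $\kappa$, and let $h:[1,\infty)\to[0,1]$ be nonincreasing and right-continuous. Call $h$ *attainable* if there are adaptive learners and times $T_k>0$ with
$$E_k(T_k)\to0\qquad\text{and}\qquad \bar E_k(\tau T_k)\to h(\tau)\ \text{ for almost every }\tau>1.$$
The curriculum, the initial state and the decay rate may depend on $k$.

**Theorem 3.3 (The attainable error curves).** *For every $\theta_a\in(0,1)$ and $\kappa>0$, such a function $h$ is attainable if and only if*
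$$h(1)^2+\int_1^\infty2\tau\,h(\tau)^2\,d\tau\le1.\tag{5}$$

For example, the assisted learner can be nearly perfect at time $T$ while the baseline has error close to $1/2$ until nearly time $2T$. The same holds with error $1/\tau$ and time $\tau T$, for every $\tau>1$. Thus neither constant in Theorem 3.2 can be lowered.

**When the skill comparison extends.** Call a curriculum *separated* if any two loading vectors are equal or have disjoint supports.

**Theorem 3.4 (Exact scope of the skill comparison).** *Fix a curriculum and $\theta_a,\kappa,\Delta$. Every adaptive learner satisfies $\theta(t)\le\bar\theta(t)$ coordinatewise for all $t$ if and only if the curriculum is separated. In that case, every adaptive learner has $G(t)>0$ for all large $t$.*

A curriculum with one task or with one skill is separated. Adding only skills, or only tasks, to the model of [6] therefore cannot produce the reversal.

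### 3.1 Analyzing cumulative performance loss

The long-run loss theorem has a cumulative counterpart that holds for every curriculum.

**Theorem 3.5 (Delegation never lowers total loss).** *The baseline has total loss $\int_0^\infty\bar E^2\,dt=\sum_i\log(1/\theta_i(0))$. For every schedule,*
$$\int_0^\infty G\,dt=\int_0^\infty\sum_j\mu_jp_j\big[a^2+\Delta r_j(1-r_j)\big]\,dt\in[0,\infty].$$

In Theorem 3.1, the drill is delegated for time $\Omega(1/\varepsilon)$. The assisted learner thus pays an excess loss of $\Omega(1/\varepsilon)$ between its two periods of gain.

### 3.2 Overview of the proofs

**To Theorem 3.1.** The basic skill needs a given amount of signal before it rises. When the drill is delegated, nearly all of this signal comes from the second task, and the fine skill receives a proportional share. To make the resulting lead permanent, we find a coordinate in which both learners eventually move at the same speed, up to integrable errors.

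**To Theorems 3.2 and 3.3.** If the baseline is still behind in a skill, that skill has received less signal than $T$ units of maximal error would supply. This gives a convexity inequality for the integrated lag, which implies (4). For the converse, a brief episode of forgetting keeps the learner's errors nearly maximal until mastery.

**To Theorems 3.4 and 3.5.** A separated curriculum splits into scalar equations. In any other curriculum, delegating a suitable task shifts practice toward tasks that teach more of a second skill. The cumulative identity comes from differentiating $\sum_i\log\theta_i$.

## 4 Model extensions and robustness

The proof of Theorem 3.2 uses only the skill equation in (2) and the bound $f_j\le1$. It therefore applies to jagged or misperceived AI and to asymmetric delegation updates, since these change only the schedule.

It also applies to an AI tutor that supplies arbitrary bounded measurable signals $f_j\le1$. The limiting curves under such a tutor still satisfy (5). By Theorem 3.3, each of them is already attainable, on suitable curricula and with large decay rates, with an AI that teaches nothing.

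## 5 Omitted proofs from Section 3

### 5.1 Proof of Theorem 3.1: short-term gains, permanent gains

**Construction.** Set
$$\beta:=\frac a4,\quad \mu_1:=\frac{a^3}{256(1+\Delta)},\quad \mu_2:=1-\mu_1,\quad \lambda:=\mu_2\beta^2,\quad \rho:=\frac{\lambda}{\lambda+\mu_1},\quad k:=\frac4{1-\rho}.$$
Then $\mu_2\ge1/2$, $\lambda\le1/16$ and $\mu_1\Delta\le\lambda a/8$. Define $\delta$ by $\varepsilon=\sqrt\lambda\,\delta/10$, and put $K:=k/\delta$. We take $\delta\le1/4$ sufficiently small. Constants depend only on $(\theta_a,p_0,\kappa,\Delta)$, the constant $C$ may change between lines, and $o(1)$ refers to $\delta\to0$.

The loadings are
$$w_1=(1,0,0),\qquad w_2=(\beta,\beta\delta,\beta'),\qquad \beta':=1-\beta-\beta\delta\ge\tfrac12.$$
Let $\gamma_2:=\frac7{16}\kappa\mu_2a^2$ and $P:=p_0/((1-p_0)\gamma_2)$. The initial skill is given by
$$x(0)=\big(-K,\ -\rho k,\ \log(4/a)+\Delta P\big).$$
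With $z(t):=\mu_2\beta\int_0^tf_2$, equation (2) gives
$$x_1=-K+\mu_1\int_0^tf_1+z,\qquad x_2=-\rho k+\delta z.\tag{6}$$

**Step 1: delegation of task 2 dies out.** As long as $u_3\le a/4$, we have $r_2\le3a/4$ and hence $\dot y_2\le-\gamma_2$. During this period $\int p_2\le P$. Since $\dot x_3\ge-\Delta p_2$, we get $x_3\ge\log(4/a)$, so $u_3<a/4$. The period therefore never ends. Thus
$$u_3<a/4,\qquad p_2(t)\le Ce^{-\gamma_2t},\qquad z(t')\ge z(t)-C\quad(t'\ge t).\tag{7}$$

**Step 2: task 1 is taken back.** By (3),
$$\dot x_1\ge\lambda u_1-\mu_1\Delta-(1+\Delta)p_2.$$
After a constant time, $(1+\Delta)p_2\le\lambda a/8$. From then on, $\dot x_1\ge\lambda a/4$ whenever $u_1\ge a/2$. Hence $u_1\le a/2$ at all times after some $t_1=O(K)$.

We have $y_1(t_1)\le y_1(0)+\kappa t_1$, and $\dot y_1\le-\frac34\kappa\mu_1a^2$ after $t_1$. Write $\pi:=p_1+p_2$. It follows that there are constants $N,\gamma>0$ such that
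$$u_1(t)\le\tfrac12,\qquad u_3(t)\le\tfrac12,\qquad \pi(t)\le e^{-\gamma t}\qquad\text{for }t\ge S:=N/\delta.\tag{8}$$
The same argument gives (8) for the baseline, with $\bar\pi=0$.

**Step 3: the assisted learner acquires skill 2.** Let $t_*$ be the first time at which $\theta_1=\theta_a/2$. For small $\delta$, it exists and is at most $S$, by (8). On $[0,t_*]$ we have $r_1\ge1-\theta_a/2>a$. So, for a constant $\gamma_1>0$,
$$1-p_1(t)\le Ce^{-\gamma_1t}\qquad(t\le t_*).\tag{9}$$
By (3), $\int_0^{t_*}f_1\le C$, and (6) gives $z(t_*)\ge K-C$. Using (6) and (7) again,
$$x_2(t)\ge(1-\rho)k-C\delta=4-C\delta\ge3\qquad(t\ge S).\tag{10}$$

**Step 4: the baseline is blocked.** Let $U_i(t):=\int_0^t\bar u_i$. By (6), $\bar x_1\ge-K+(\mu_1+\lambda)U_1$. Since $\dot U_1\le e^{-\bar x_1}$, integration gives $e^{(\mu_1+\lambda)U_1}\le e^K(1+t)$. Hence
$$\lambda U_1\le\rho K+\log(1+t).$$
Similarly, $\bar x_3\ge\mu_2\beta'^2U_3\ge U_3/8$ gives $U_3\le8\log(1+t)$. Now $\bar z\le\lambda U_1+\lambda\delta t+U_3$, so
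$$\bar x_2(t)\le\lambda\delta^2t+9\delta\log(1+t)\le\log2\qquad(t\le\delta^{-2}).\tag{11}$$
Since $A_{22}=\lambda\delta^2$, we always have $\bar E\ge\sqrt\lambda\,\delta\,\bar u_2$. Therefore $\bar E(t)\ge\sqrt\lambda\,\delta/3\ge3\varepsilon$ for $t\le\delta^{-2}$. This is the second half of part 3.

**Step 5: the other two gaps become negligible.** This step applies to both learners. Define
$$q:=e^{-x_1}+e^{-x_3}\ge u_1+u_3,\qquad Q:=q/u_2^2.$$
By (3), $\dot x_i\ge\mu_2\beta r_2-C\pi$ for $i=1,3$. Also $\frac d{dt}\log(1/u_2)=\theta_2\dot x_2\le\delta\mu_2\beta r_2$. Using $\delta\le1/4$ and $\mu_2\beta r_2\ge\lambda\delta u_2$, we obtain
$$\dot q\le(-\mu_2\beta r_2+C\pi)\,q,\qquad \dot Q\le\big(-\tfrac12\lambda\delta u_2+C\pi\big)\,Q.\tag{12}$$

For $t\ge S$, (8) gives $q\le2$ and $\mu_2\beta r_2\ge\lambda(u_1+u_3)\ge\lambda q/2$. Hence $\frac d{dt}(1/q)\ge\lambda/2-C\pi/q$. For small $\delta$ we have $\exp(C\int_S^\infty\pi)\le2$, and so
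$$q(t)\le\frac4{1+\lambda(t-S)}\qquad(t\ge S).$$

Next, $\dot x_2\le\delta$ gives $x_2(S)\le N$. We also have $\dot x_2\le\delta(q+\delta)$. For any fixed $N'>N$ and $T:=N'/\delta$, it follows that $x_2(T)\le N+o(1)\le N+1$. Thus
$$Q(T)\le\frac{4(1+e^{N+1})^2}{\lambda(N'-N)}\,\delta.$$
Fix $N'$ so large that the right-hand side is at most $\sqrt\lambda\,\delta/4$. The second inequality in (12), applied to each learner in turn, yields
$$Q(t)\le\tfrac12\sqrt\lambda\,\delta\quad(t\ge T),\qquad \int_T^\infty\delta\,\bar u_2\bar Q\,dt\le\frac2\lambda\bar Q(T)=o(1).\tag{13}$$

**Step 6: the lead is permanent.** Let $\Psi:=x_2+e^{x_2}$, so that $\dot\Psi=\dot x_2/u_2$. By (2) and (3),
$$\dot\Psi\ge\lambda\delta^2-(1+\Delta)\frac{\pi}{u_2},\qquad \dot{\bar\Psi}\le\lambda\delta^2+\delta\,\bar u_2\bar Q.$$
Since $x_2(t)\le\delta t$, we have $1/u_2\le2e^{\delta t}$. By (8) and (13), both error terms have integral $o(1)$ over $[T,\infty)$.

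For small $\delta$ we have $T\le\delta^{-2}$, so (10) and (11) give $\Psi(T)>23$ and $\bar\Psi(T)<3$. Therefore $\Psi(t)-\bar\Psi(t)\ge19$ for all $t\ge T$.

As a function of the gap $s=u_2$, the quantity $\Psi$ has derivative $-1/(s^2(1-s))$. Since $u_2\le e^{-3}$, it falls by at most $2$ across the interval $[u_2,u_2+u_2^2]$. Hence
$$\bar u_2>u_2+u_2^2\qquad(t\ge T).\tag{14}$$

The triangle inequality gives $E\le\sqrt\lambda\,\delta u_2+q$, and we have $\ell\le E^2+\pi$. For $t\ge T$, (13) gives $q\le\frac12\sqrt\lambda\,\delta u_2^2$. For small $\delta$, (8) also gives
$$\sqrt\pi/u_2^2\le4e^{-(\gamma/2-2\delta)t}\le\tfrac12\sqrt\lambda\,\delta\qquad(t\ge T).$$
Combining these bounds with (14),
$$\max\{E,\sqrt\ell\}\le\sqrt\lambda\,\delta\,(u_2+u_2^2)<\sqrt\lambda\,\delta\,\bar u_2\le\bar E\qquad(t\ge T).$$
As $T=O(1/\varepsilon)$, this proves part 2. Since $u_2+u_2^2\le2e^{-3}<1/10$, it also gives $E\le\varepsilon$, which completes part 3.

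**Step 7: the early gain.** Let $t\le K/2$. Since $\dot x_1\le1$, both learners have $x_1\le-K/2$. Hence $t<t_*$ and
$$\bar E^2\ge(\mu_1+\lambda)\bar u_1^2=\mu_1+\lambda-o(1).$$
For the assisted learner, $\dot x_3\ge\lambda/2-(1+\Delta)p_2$, so $u_3\le Ce^{-\lambda t/2}$. Moreover, $r_2\le\beta+\delta+u_3$, which gives
$$\ell\le\mu_1a^2+\lambda+(1-p_1)+p_2+C(\delta+u_3).$$
By (7) and (9), $G(t)\le-\mu_1(1-a^2)+Ce^{-\gamma't}+o(1)$ for a constant $\gamma'>0$. This is negative once $t$ exceeds a constant. Since $K=\Theta(1/\varepsilon)$, part 1 follows. $\square$

### 5.2 Proof of Theorem 3.2: acceleration bound

Define, coordinatewise,
$$v(t):=[\bar u(t)-u(T)]_+,\qquad V(t):=\int_0^tv.$$
Each $v_i$ is Lipschitz and nonincreasing. It vanishes after a finite time, because $\bar u_i\to0$ and $u_i(T)>0$.

Since $f_j\le1$, we have $x(T)-x(0)\le T\sum_j\mu_jw_j=TA\mathbf 1$. Since $\bar u\ge v$ and $A$ has nonnegative entries, $\bar x(t)-x(0)\ge AV(t)$. If $v_i(t)>0$, then $\bar x_i(t)<x_i(T)$, and therefore
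$$\big(A(V(t)-T\mathbf 1)\big)_i\le0.$$
Almost everywhere, $\dot v_i\le0$, and $\dot v_i=0$ where $v_i=0$. Hence $\langle\dot v,V-T\mathbf 1\rangle_A\ge0$ almost everywhere.

Let $\phi:=\frac12\|V-T\mathbf 1\|_A^2$. Its derivative $\dot\phi=\langle v,V-T\mathbf 1\rangle_A$ is Lipschitz and eventually zero. Almost everywhere,
$$\ddot\phi=\|v\|_A^2+\langle\dot v,V-T\mathbf 1\rangle_A\ge\|v\|_A^2.$$
Integration by parts gives
$$\int_0^\infty t\,\|v\|_A^2\,dt\le\int_0^\infty t\,\ddot\phi\,dt=\phi(0)-\phi(\infty)\le\frac{T^2}2.$$
Finally, $0\le\bar u(t)\le u(T)+v(t)$ implies $\bar E(t)\le E(T)+\|v(t)\|_A$. This proves (4).

Since $\bar E$ is nonincreasing, the part of the integral over $[0,t]$ is at least $t^2[\bar E(t)-E(T)]_+^2$. This gives the pointwise bound. $\square$

### 5.3 Proof of Theorem 3.3: the attainable error curves

**Necessity.** Substituting $t=\tau T_k$ in (4) gives
$$\int_0^\infty2\tau\,[\bar E_k(\tau T_k)-E_k(T_k)]_+^2\,d\tau\le1.$$
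For $\tau\le1$, monotonicity of $\bar E_k$ and right-continuity of $h$ give $\liminf_k\bar E_k(\tau T_k)\ge h(1)$. Fatou's lemma yields (5).

**Reduction to step functions.** A function $h$ is attainable exactly when
$$E(T)+\int_1^\infty|\bar E(\tau T)-h(\tau)|\,e^{-\tau}d\tau$$
can be made arbitrarily small. Attainability therefore passes to almost-everywhere limits.

Given $h$ satisfying (5), round it down on a fine grid, truncate it at a large time, and multiply it by a factor slightly below one. This reduces the claim to finite sums
$$h(\tau)^2=\sum_{j=1}^m\mu_j\alpha_j^2\,\mathbb 1[\tau<1/\alpha_j],\qquad \alpha_j\in(0,1),\quad\mu_j>0.$$
For such a sum, the left-hand side of (5) equals $\sum_j\mu_j$. We may thus assume that $\mu_*:=1-\sum_j\mu_j>0$.

**Construction.** Let $R\ge4/a$ tend to infinity. The skills are $b_1,c_1,\dots,b_m,c_m$ and $d$.

- Task $j$ has frequency $\mu_j$. It loads $1-\alpha_j$ on $b_j$ and $\alpha_j$ on $c_j$.
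- An extra task $*$ has frequency $\mu_*$. It loads $\mu_j(1-\alpha_j)/R$ on each $b_j$, and the remainder on $d$.

Put $g:=\kappa\mu_*a^2$ and $\Delta:=\kappa a^2R^2/\log2$. Start from
$$x_{b_j}=0,\quad x_{c_j}=-\mu_j\alpha_jR,\quad x_d=\log R+\Delta/g,\quad p_*=\tfrac12,\quad p_j=0.$$
We move $p_j(0)$ into the interior at the end. Let $F_j(t):=\int_0^tr_j$ and $Z(t):=-\frac{\mu_*}R\int_0^tf_*$. Since $p_j\equiv0$, equation (2) gives
$$x_{b_j}=\mu_j(1-\alpha_j)(F_j-Z),\qquad x_{c_j}=\mu_j\alpha_j(F_j-R).\tag{15}$$

**The episode of forgetting.** As long as $u_d\le1/R$, we have $r_*\le2/R\le a/2$, so $\dot y_*\le-3g/4$. During this period $\int p_*\le4\log2/(3g)<1/g$. Since $\dot x_d\ge-\Delta p_*$, we get $x_d\ge\log R$, so $u_d<1/R$. The period therefore never ends.

As $R\to\infty$, it follows that $p_*(t)\to(1+e^{gt})^{-1}$, with $p_*(t)\le e^{-3gt/4}$. The limit has integral $(\log2)/g$. Hence
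$$\frac{Z(\tau R)}R=\frac g{\log2}\int_0^{\tau R}p_*(1-r_*)\,dt-O(\tau/R^2)\longrightarrow1,\tag{16}$$
uniformly for $\tau$ in compact subsets of $(0,\infty)$.

**The assisted learner.** The functions $\varphi_j(\tau):=F_j(\tau R)/R$ vanish at zero, are nondecreasing, and are 1-Lipschitz. Consider any locally uniform subsequential limit. By (15) and (16), at positive times both $x_{b_j}$ and $x_{c_j}$ tend to $-\infty$ where the limit is below $1$, and to $+\infty$ where it is above $1$. The limit thus has slope $1$ below $1$ and slope $0$ above $1$. By the Arzelà–Ascoli theorem, $\varphi_j(\tau)\to\min\{\tau,1\}$.

In particular, $\omega_R:=\int_1^2\sum_{j=1}^mr_j(\tau R)\,d\tau\to0$. For large $R$, there is a $\tau_R\in[1,1+\sqrt{\omega_R}]$ with $\sum_{j=1}^mr_j(\tau_RR)\le\sqrt{\omega_R}$. Setting $T_R:=\tau_RR$ gives $E(T_R)\to0$ and $T_R/R\to1$.

**The baseline.** Equation (15) holds with $\bar Z\le0$. Any subsequential limit of $\bar\varphi_j$ has slope at least $\alpha_j$ while it is below $1$, because $\bar u_{c_j}\to1$ there. The limit is thus positive for $\tau>0$, so $\bar u_{b_j}(\tau R)\to0$. Its slope is then exactly $\alpha_j$ below $1$, and $0$ above $1$. Hence $\bar\varphi_j(\tau)\to\min\{\alpha_j\tau,1\}$.

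The functions $\bar\varphi_j$ are concave, so their derivatives converge wherever the limit is differentiable. That is,
$$\bar r_j(\tau R)\to\alpha_j\mathbb 1[\tau<1/\alpha_j]\qquad(\tau>0,\ \tau\ne1/\alpha_j).$$
Also $\bar r_*\le2/R$. Since $\bar E$ is monotone and $T_R/R\to1$, we conclude that $\bar E(\tau T_R)\to h(\tau)$ at all but finitely many $\tau>1$.

Finally, for each $R$, make every $p_j(0)$ positive but so small that $E(T_R)$ changes by at most $1/R$. This is possible by continuous dependence on the initial state, and it leaves the baseline unchanged. $\square$

### 5.4 Proof of Theorem 3.4: exact scope of the skill comparison

**Separated curricula.** Let $J$ be the set of all tasks with a given loading vector $w$. No other task loads a skill in the support of $w$. On this support,
$$x=x(0)+\zeta w,\qquad \zeta:=\sum_{j\in J}\mu_j\int_0^tf_j.$$
So the residual of each task in $J$ is a smooth function $H(\zeta)$, with the same $H$ for both learners. By (3), $\dot\zeta\le(\sum_{j\in J}\mu_j)H(\zeta)$, with equality for the baseline. Scalar comparison gives $\zeta\le\bar\zeta$, and hence $\theta\le\bar\theta$. Therefore
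$$G=\sum_j\mu_j\big[(1-p_j)(r_j^2-\bar r_j^2)+p_j(a^2-\bar r_j^2)\big]$$
is positive once every $\bar r_j$ is below $a$.

**Other curricula.** Suppose that two distinct loading vectors both load skill $b$. They are not proportional, since each sums to one. So for some skill $i$, the ratio $w_{li}/w_{lb}$ is not constant over the tasks $l$ with $w_{lb}>0$. Its average with weights $\mu_lw_{lb}^2$ is $A_{ib}/A_{bb}$. Hence some task $j$ with $w_{jb}>0$ satisfies
$$w_{ji}<w_{jb}A_{ib}/A_{bb}.\tag{17}$$

First consider a boundary initial state. All skills other than $b$ equal $1$, and all delegation levels other than $p_j$ equal $0$. These conditions are preserved by (1). Take $u_b(0)=a/4$ and $p_j(0)>0$ small.

While $u_b\le a/2$, we have $\dot y_j\le-\frac34\kappa\mu_ja^2$ and $\dot x_b\ge-\Delta p_j$. For small enough $p_j(0)$, it follows that $u_b<a/2$ forever and that $p_j$ decays exponentially.

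Let $U:=\int_0^tu_b$ and $Z:=\mu_j\int_0^t(r_j-f_j)$. Then $Z$ increases to a limit $Z_\infty\in(0,\infty)$, and $\dot Z$ decays exponentially. The accumulated signal is
$$\xi(t):=\int_0^t\sum_l\mu_lf_lw_l=UA_{\cdot b}-Zw_j,\qquad \bar\xi(t)=\bar UA_{\cdot b}.$$
Since $x_b=x_b(0)+\xi_b$,
$$\frac d{dt}\big(x_b+e^{x_b}\big)=A_{bb}-\dot Z/u_b.$$
This first gives $1/u_b=O(1+t)$. So $\dot Z/u_b$ is integrable, and $x_b+e^{x_b}=A_{bb}t+O(1)$. The same estimate holds for the baseline. Thus $x_b-\bar x_b\to0$, which means that $U-\bar U\to w_{jb}Z_\infty/A_{bb}$. By (17),
$$\xi_i-\bar\xi_i\to Z_\infty\big(w_{jb}A_{ib}/A_{bb}-w_{ji}\big)>0.$$

Fix $t$ with $\xi_i(t)>\bar\xi_i(t)$. Both defining integrals depend continuously on the initial state in the closed cube, so the inequality also holds for nearby interior states. For those states, $\xi_i-\bar\xi_i=x_i-\bar x_i$. Hence $\theta_i(t)>\bar\theta_i(t)$. $\square$

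### 5.5 Proof of Theorem 3.5: delegation never lowers total loss

Let $D:=\sum_i\log(1/\theta_i)\ge0$ and $I:=\sum_j\mu_jp_j[a^2+\Delta r_j(1-r_j)]$. By (2),
$$-\dot D=\langle u,\dot x\rangle=\sum_j\mu_jr_jf_j=\ell-I.$$
Therefore
$$\int_0^t\ell=D(0)-D(t)+\int_0^tI.\tag{18}$$
For the baseline, $\bar I=0$ and $\bar D\to0$, so $\int_0^\infty\bar E^2=D(0)$.

If $\int_0^\infty\ell=\infty$, then $\int_0^\infty G=\infty$, and (18) gives $\int_0^\infty I=\infty$.

Otherwise each $p_j$ is integrable, since $a>0$, and then so is each $r_j^2$. The residuals are Lipschitz, so they tend to zero. Every skill is used by some task, so $D\to0$. Letting $t\to\infty$ in (18) proves the identity. $\square$

## 6 Conclusions, limitations, and future work

The comparison of Huang and Vishnoi depends on how tasks share skills. On separated curricula, delegation never raises a skill and eventually worsens performance. On suitable overlapping curricula, the same myopic rule gives a permanent lead and an unbounded speed-up. Inequality (4) limits the speed-up, and total loss over an infinite horizon is never reduced.

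Our examples are extremal, and we do not claim that typical curricula behave this way. Theorem 3.1 uses an exponentially small initial skill, and its constants are large. The construction for Theorem 3.3 uses unbounded decay rates and initial delegation close to zero on all tasks but one. All results assume deterministic dynamics, squared loss and linear skill loadings.

Three questions remain. For a fixed decay rate, we determine the order of the largest speed-up but not the best constant. Theorem 3.4 characterizes when delegation can raise some skill, but not which curricula admit a permanent gain in performance. Finally, our learner keeps one delegation level per task. The upper bound also covers a single shared level, and we leave open whether it is sharp there.
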